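# What the Sketch of a Support Remembers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giesen, Kühne and Laue sketch the support of a probability measure by the Hasse diagram of the flow complex of a sample. We determine which homotopy invariants of the support can be recovered from this diagram. For compact supports of positive reach, an invariant has a consistent estimator if and only if it is a function of the Euler characteristics of the connected components. For example, a smoothly embedded disc and a smoothly embedded projective plane can have arbitrarily dense samples with isomorphic diagrams. For well spread samples, in contrast, the diagram determines the homotopy type, although its order complex is wrong even for uniform samples from a planar disc.

## 1 Introduction

We ask how much of the topology of a support survives in its sketch. Giesen, Kühne and Laue [11] draw a sample $X$ from a measure $\mu$ on $\mathbb R^d$ whose support is compact and has positive reach. They consider the critical points of the distance function $d_X$ with value at most $\alpha$. For small $\alpha$ and large samples, the stable manifolds of these points form a space that is homotopy equivalent to $\operatorname{supp}(\mu)$. The sketch that they propose is only the incidence structure of this space.

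**Sketch.** The sketch $P_\alpha(X)$ is the set of these critical points, ordered by incidence and regarded as an abstract Hasse diagram. Each element is labeled with its index, and with one bit that says whether it is topologically essential (in general position it always is). Coordinates and critical values are not recorded.

**Readable invariant.** A homotopy invariant $I$ is *readable* if there is a function $\Phi$ such that, for every $d$, every $\mu$ as above and all sufficiently small $\alpha>0$,
$$\lim_{n\to\infty}\Pr\big[\Phi(P_\alpha(X),n,d,\alpha)=I(\operatorname{supp}\mu)\big]=1 ,$$
where $X$ is the set obtained from $n$ independent draws. We do not require $\Phi$ to be computable.

Our main result, Theorem 8, is that *the readable invariants are exactly the functions of the Euler characteristics of the components*. Thus no procedure consistently recovers from the sketch the fundamental group, contractibility, or any Betti number of positive degree.

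The cause is that a dense sample can have a large cell. We construct a thin channel along a closed curve that is filled by a single stable manifold. The sketch does not record how the two sides of the channel are joined. This makes two cut-and-paste operations invisible, and these operations connect any two connected finite complexes with the same Euler characteristic. Our samples are $\varepsilon$-dense and $\Omega(\varepsilon^2)$-separated. Section 6 shows that a separation of order $\varepsilon^{5/4}$ excludes the phenomenon.

**Related work.** The flow complex is due to Giesen and John [10]. Its homotopy type was identified in [7], and its Hasse diagram is computed in [3, 11]. Arnal [1] extended the underlying Morse theory to point sets that are not in general position.

A regular cell complex is determined by its face poset [2]. For other complexes this fails, as the standard cell structures on the torus and the Klein bottle show. In discrete Morse theory, Nanda, Tamaki and Tanaka [14] recover the homotopy type by also recording the flow paths. Such coarse examples say nothing about dense samples, where the results we know of are positive. For instance, the adjacency matrix of a supercritical random geometric graph distinguishes non-isometric manifolds [8]; see also [12] on first homology. We know of no earlier limitation on the sketch of a dense sample.

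Several ingredients have precedents. Chains of non-acute triangles suppress critical points in the monostatic polyhedra of Conway and Guy [5]. The form of Theorem 8 recalls the classification of cut-and-paste invariants of manifolds [13]. Rapidly decreasing weights are a standard device for statistical lower bounds [6]. The proof of Theorem 9 adapts the usual argument that nearby locally contractible spaces are homotopy equivalent [15].

## 2 Distance Function and Flow Complex

Let $X\subset\mathbb R^d$ be finite. As in [11], we do not assume general position.

**Flow.** Let $N(x)$ be the set of points of $X$ nearest to $x$. The *driver* of $x$ is the smallest ball enclosing $N(x)$. Its center $c(x)$ is the point of $\operatorname{conv}N(x)$ closest to $x$, and its radius $F$ satisfies $F^2=d_X(x)^2-\|x-c(x)\|^2$. The flow solves
$$\dot x=x-c(x),$$
with the derivative taken from the right. This is the flow of [11] up to a change of speed. Since $\langle c(x)-c(x'),x-x'\rangle\ge0$, solutions are unique and depend continuously on the starting point.

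A flow line moves straight away from $c$, with a fixed driver, until a new sample point becomes nearest. At that moment the old center lies in $\operatorname{conv}N(x)$, and therefore
$$F_{\rm new}^2\ge F_{\rm old}^2+\|c_{\rm new}-c_{\rm old}\|^2. \tag{1}$$
So no driver is repeated. A flow line either escapes to infinity or arrives in finite time at a *critical point*, i.e., a point with $x=c(x)$.

**Critical points.** The *value* of a critical point $x$ is $d_X(x)$, and its *index* is $\dim\operatorname{conv}N(x)$. It is *essential* if it lies in the relative interior of $\operatorname{conv}N(x)$. By [1, Theorem 1.2], $d_X$ is a topological Morse function whose topological critical points are the essential ones, with these indices.

**Incidence.** The stable manifold $\operatorname{St}(x)$ consists of the points that flow to $x$. In [11], $x'$ is incident to $x$ if some point of $\operatorname{St}(x)$ can be reached from every neighborhood of $x'$. As arrival takes finite time, this means
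$$x'\in\overline{\operatorname{St}(x)}.$$
This relation generates the order of $P_\alpha(X)$. The isomorphisms we construct preserve the relation itself.

We use three elementary facts.

1. Every critical point lies above its nearest sample points. The critical points of index one are the midpoints of the *Gabriel edges*, i.e., of the segments whose closed diametral ball contains no third sample point. By (1), their stable manifolds are the open edges.
2. Any $p,q\in X$ are joined by a path of Gabriel edges whose squared lengths sum to at most $\|p-q\|^2$. Indeed, if a third point $z$ lies in the diametral ball, replace $pq$ by $pz$ and $zq$, and use induction on the length.
3. The flow of $X_1\times X_2$ is the product of the two flows. Hence critical points, stable manifolds and incidences are products. Indices add, and a pair is essential exactly if both entries are.

**Lemma 1.** *Suppose that $\sum_i\|z_{i+1}-z_i\|^2\le r^2$ and that no ball of radius $r$ contains more than $K$ terms of the sequence $(z_i)$. Then $\|z_i-z_0\|\le 2Kr$ for all $i$.*

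*In particular, if every ball of radius $2r$ contains at most $k$ points of $X$, then a flow line on which $d_X\le r$ has diameter $O(k^{d+1}r)$.*

*Proof.* If the sequence leaves the ball of radius $r$ around one of its terms, it does so within $K$ steps. These steps move it by at most $2r$. By Cauchy–Schwarz they contribute more than $r^2/K$ to the sum, so this happens fewer than $K$ times in succession.

For the second claim, apply the first to the centers of the drivers, using (1). A driver is determined by at most $d+1$ sample points, so we may take $K=k^{d+1}$. □

**Reach.** Let $M$ be compact with reach at least $\tau$, and let $\pi$ be the nearest point projection to $M$. By [9, Theorem 4.8], $\pi$ is 2-Lipschitz on $\{d_M\le\tau/2\}$. By the same theorem, if $0<d_M(x)<\tau$ and $e$ is the unit vector from $\pi x$ to $x$, then
$$\langle e,p-\pi x\rangle\le\|p-\pi x\|^2/(2\tau)\qquad(p\in M).\tag{2}$$
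Averaging (2) over the ends of a chord gives, for $p,q\in M$ with $\|p-q\|<\tau$,
$$d_M\big((1-\lambda)p+\lambda q\big)\le\lambda\|p-q\|^2/\tau\qquad(0\le\lambda\le1).\tag{3}$$
Smoothly embedded compact manifolds with corners have positive reach, being locally diffeomorphic images of convex sets [9, Theorem 4.19].

Call a point *$r$-trapped* if it flows to a critical point of value at most $r$.

**Lemma 2.** *Let $X\subset M$ be finite.*

*(a) If $X$ is $\varepsilon$-dense in $M$, then every critical value in $[0,\tau/4]$ is at most $2\varepsilon$.*

*(b) If $x$ is $r$-trapped and $r\le\tau/24$, then $d_M(x)\le4r\,d_X(x)/\tau$.*

*(c) For $x$ as in (b), let $z\in M$ satisfy $\|z-x\|\le d_X(x)$. Then every point $z'$ of the path $\pi([z,x])$ satisfies $d_X(z')\ge\|z'-z\|/2$.*

*Proof.* Write $a(t)$ and $D(t)$ for $d_M$ and $d_X$ along a flow line. The points of $N(x)$ are within $2D$ of $\pi x$, so (2) gives
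$$\dot a\ge a-2D^2/\tau .$$
At a critical point with $D\le\tau/4$ this yields $a\le D/2$. Since $D\le a+\varepsilon$, we get (a).

On a trapped flow line $a$ is bounded and $D(t)\le\min\{r,e^tD(0)\}$. Hence
$$a(0)\le\frac2\tau\int_0^\infty e^{-t}D(t)^2\,dt\le\frac{4rD(0)}\tau ,$$
which is (b).

For (c), put $D=d_X(x)$. By (b) and (3), the point $z+\lambda(x-z)$ is within $8\lambda rD/\tau\le\lambda D/3$ of its projection $z'$. So $\|z'-z\|\le4\lambda D/3$ and $\|z'-x\|\le D-2\lambda D/3$. The second inequality gives $d_X(z')\ge 2\lambda D/3$. □

## 3 Seams

In this section we construct a cell that runs all the way around a closed curve.

**Band.** Let $\gamma:\mathbb R/L\mathbb Z\to\mathbb R^b$ be a smooth unit speed curve with a smooth unit normal field $\nu$. Assume that $\gamma$ is straight and $\nu$ is constant for $|u|\le3$. Put
$$\psi(u,y)=\gamma(u)+y\,\nu(u),\qquad |y|\le1.$$
We allow two cases. In *degree* $k=1$, the map $\psi$ is an embedding. In degree $k=2$, we have $\psi(u+L/2,y)=\psi(u,-y)$, and $\psi$ induces an embedding of the Möbius band. The image $\Sigma$ of $\psi$ is the *band*, and the image $C$ of $\gamma$ is its *core*.

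**Wall.** Fix $h:\mathbb R/L\mathbb Z\to[1,2]$ that equals $1+|u|$ near $0$, equals $2-|u-1|$ near $1$, and is smooth with $h'\ne0$ except at these two points. For small $w>0$ the *wall* is the curve
$$\omega(u)=\psi(u,wh(u)).$$
It consists of two smooth *branches* that meet at the corners $\omega(0)$ and $\omega(1)$. Between $\gamma(1)$ and $\omega(1)$, in the flat part of the band, there is a circle tangent to the core and to both branches. Let $m$ be its center. The circle touches the core at $\gamma(1)$, and the branches at distance about $w^2$ from the corner.

**Seam.** Put $s=\kappa w^2$ for a small constant $\kappa>0$. Choose finite sets $W$ on the wall and $V$ on the core, with consecutive points at arc distance between $s/8$ and $s$. We require that they include both corners, the three tangency points, and $\gamma(0)$. Then replace $\gamma(0)$ by
$$q_0=\psi(0,s^2).$$
The *seam* is $S=V\cup W$. Let $G$ be the graph formed by the two closed polygons $V$ and $W$ and the *bridge* from $q_0$ to $\omega(0)$.

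**Lemma 3.** *If $\kappa$ and then $w$ are small enough, the critical points of $d_S$ of value at most $4w$ are the vertices of $G$, the midpoints of its edges, and the point $m$ of index two. They are essential and have value at most $w$. Moreover, $G\subset\overline{\operatorname{St}(m)}$.*

Thus $P_{4w}(S)$ depends only on $|V|$ and $|W|$, and not on the degree.

*Proof.* The listed points are critical, essential and of value at most $w$ by construction. Let $x$ be any critical point of value $D\le4w$. The implied constants in this proof do not depend on $\kappa$.

Apply Lemma 2(c) to $S\subset\Sigma$. The path from $z\in N(x)$ to $\pi x$ cannot meet the core or the wall at distance more than $2s$ from $z$. So $N(x)$ does not contain wall points on both sides of the core. Also, if $N(x)$ meets both $V$ and $W$, then $\pi x$ lies between the core and the wall.

*Nearest points on one polygon.* They lie on an arc of length $O(w)$, all of whose chords are nearly parallel. Every vertex between two others on this arc is interior to their diametral ball. The driver of $x$ is therefore the diametral ball of the two extreme points of $N(x)$. Its interior contains no sample point, so $x$ is a vertex or an edge midpoint.

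*Nearest points on both polygons.* Now $D\ge w/3$. Along the core, and along each nearby branch (prolonged past a corner if necessary), the squared distance from $x$ has second derivative $2+O(w)$. So it has a unique local minimum, which we call the *foot*. If the foot lies on the sampled arc, then the points of $N(x)$ on that arc are within $O(s)$ of it. We claim:

$(*)$ *The set $N(x)\cap W$ is not contained in a single branch that contains its foot.*

Otherwise let $\omega(u)$ and $\gamma(\bar u)$ be the feet, with $\bar u-u=O(w)$. The point $x$ lies in $\operatorname{conv}N(x)$ and is equidistant from the points of $N(x)$. Hence it is within $O(s)$ of the midpoint of the feet, and $v=\omega(u)-\gamma(\bar u)$ satisfies
$$\langle v,\gamma'(\bar u)\rangle=O(s),\qquad\langle v,\omega'(u)\rangle=O(s).$$
As a function of $\bar u$, the first expression vanishes at $u$ and has derivative $-1+O(w)$. So $\bar u=u+O(s)$ and $v=wh(u)\nu(u)+O(s)$. The second relation becomes $w^2h(u)h'(u)=O(\kappa w^2)$, which is false for small $\kappa$. This proves $(*)$.

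It follows that $x$ is within $O(w)$ of a corner. Then $N(x)$ lies in the flat part of the band. So does $x$, which is therefore between the core and the wall.

*Near $\omega(0)$.* Suppose $N(x)$ contains a wall point other than the corner. Then the foot on its branch lies strictly beyond the corner. Since $x$ is below the wall, the distance from $x$ increases along the other branch, contradicting $(*)$. Hence $N(x)\cap W=\{\omega(0)\}$.

Suppose next that $N(x)$ contains a point of $V\setminus\{q_0\}$. Then the driver contains $\gamma(0)$. If there are such points on both sides of $\gamma(0)$, this follows from convexity. Otherwise the driver is the diametral ball of $\omega(0)$ and the farthest such point, and it follows from Thales' theorem. But now $q_0$ is interior to the driver, which is impossible. So $x$ is the midpoint of the bridge.

*Near $\omega(1)$.* At least one branch contains its foot. If the other does not, then its only possible nearest point is the corner, contradicting $(*)$. So both branches contain their feet, and by $(*)$ both meet $N(x)$. The distances from $x$ to the core and to the two branches are thus all $D-O(s^2/w)$. The branches have slopes $\pm w$, so
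$$\|x-m\|=O(s^2/w^2)=O(\kappa s).$$
For small $\kappa$, the nearest sample point on each of the three lines is then the tangency point. Hence $x=m$.

*Incidences.* Take a fixed tubular neighborhood of the core. It contains $\{d_S\le4w\}$, and its universal cover is diffeomorphic to $\mathbb R^b$. Consider the loop that crosses the bridge, runs once around $W$, returns over the bridge, and runs $k$ times backwards around $V$. Up to a homotopy of size $O(s)$, it is the boundary of the strip
$$\psi\big(\{0\le u\le L,\ 0\le y\le wh(u)\}\big).$$
So it lifts to a closed curve $\ell$ that bounds a singular disc lying over $\{d_S<4w\}$. The curve $\ell$ traverses some lift of each edge of $G$ exactly once.

Take a small $(b-2)$-sphere around an interior point of an edge, in the hyperplane orthogonal to that edge, and suppose that it misses $\operatorname{St}(m)$. It also misses $G$, which is the union of the other stable manifolds of value at most $4w$. Hence each of its points flows to the level $4w$ without meeting $G$, in a time that depends continuously on the point.

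Lift this homotopy. It moves a sphere whose linking number with $\ell$ is $\pm1$, inside the complement of $\ell$, to a sphere disjoint from a disc bounded by $\ell$. This is impossible. So arbitrarily small spheres meet $\operatorname{St}(m)$. □

## 4 Supports with the Same Sketches

We now complete a seam to a dense sample. Let $A\subset\mathbb R^a$ and $M\subset\mathbb R^a\times\mathbb R^b$ be compact sets of positive reach. Assume that near $A\times C$ the set $M$ coincides with $A\times\Sigma_0$, where $\Sigma_0$ is one of the following:

- (i) the half $y\ge0$ of a band of degree one;
- (ii) a band of degree two, on which we use coordinates with $y\ge0$;
- (iii) a whole band of degree one, with $A\times C$ separating $M$ into two sides.

Let $\tau$ be a lower bound for the reach of $M$. From now on $\kappa$ is fixed and $w$ is sufficiently small.

**Barriers and zones.** The product of $A$ and the wall is a *barrier*, with height function $\sigma=y-wh(u)$. In case (iii), $A\times C$ is a second barrier, with height $\sigma=-y$. Each barrier separates $M$. Outside the product region we put $\sigma=\pm\infty$ according to the side, and near $M$ we put $\sigma(x)=\sigma(\pi x)$.

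The *outer zone* of a barrier is $\{\sigma\ge-3s\}$. The *middle zone* is the set where $\sigma\le3s$ for every barrier.

**The sample.** Let $Q$ be a maximal $s$-separated subset of $A$. For each barrier take a maximal $s$-separated subset of $M\cap\{\sigma\ge10s\}$, and let $R$ be the union of these sets. Put
$$X=(Q\times S)\cup R.$$
This set is $2w$-dense in $M$ and $s/10$-separated. By Lemma 2(a), $P_\alpha(X)=P_{4w}(X)$ for $4w\le\alpha\le\tau/4$. In this section "trapped" means $4w$-trapped.

**Lemma 4.** *(a) Every trapped flow line of $X$ lies in a single zone.*

*(b) Those in the middle zone are exactly the trapped flow lines of $Q\times S$. Their endpoints form $P_{4w}(Q)\times P_{4w}(S)$.*

*(c) Those in an outer zone satisfy $d_X\le13s$ and have diameter $O(s)$.*

*Proof.* Let $Y$ be $X$ or $Q\times S$, and let $x$ be trapped for $Y$. By Lemma 2(b), $\|x-\pi x\|=O(w)\,d_Y(x)$.

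Suppose that $|\sigma(x)|\le3s$ for some barrier. Then $d_Y(x)\le5s$, while $R$ is at distance more than $6s$ from $x$. So all nearest points belong to the sample of this barrier, which is $Q\times W$ or $Q\times V$.

Near the barrier, $u\circ\pi$ and $y\circ\pi$ are smooth functions of the $\mathbb R^b$-component, with bounded derivatives. For the wall and any nearest point $p$, Taylor's formula gives
$$\langle\nabla y(x),x-p\rangle=y(x)-y(p)+O(s^2)=\sigma(x)+O(ws).$$
The term $wh(u)$ changes at rate $O(ws)$ along the flow. Averaging over $p$, we obtain
$$\dot\sigma=\sigma+O(ws).$$
The same holds at the core in case (iii), where $y(p)=O(s^2)$.

Thus $|\sigma|$ increases whenever $s\le|\sigma|\le3s$. No trapped flow line visits both $\{\sigma>3s\}$ and $\{\sigma<-3s\}$, which proves (a).

By Lemma 2(a) applied to $A$, the elements of $P_{4w}(Q)$ have value at most $2s$. With Lemma 3 this gives $P_{4w}(Q\times S)=P_{4w}(Q)\times P_{4w}(S)$. These points have $\sigma<s$ for every barrier. So the trapped flow lines of $Q\times S$ stay in the middle zone.

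Now let $x$ be trapped for $Y$ and lie in the middle zone. We claim that no $z\in R$ satisfies $\|z-x\|\le d_Y(x)$. Consider the barrier behind which $z$ lies. The case $\sigma(x)\ge0$ was settled above. If $\sigma(x)<0$, the path $\pi([z,x])$ meets the barrier at a point $z'$ with $\|z'-z\|\ge9s$ and $d_Y(z')\le2s$. This contradicts Lemma 2(c). So $X$ and $Q\times S$ have the same nearest points along these flow lines, which proves (b).

In an outer zone $d_X(\pi x)\le12s$, and hence $d_X(x)\le13s$. Since $X$ is $s/10$-separated, Lemma 1 gives (c). □

**Twins.** Two compact sets $M,M'\subset\mathbb R^d$ of reach at least $\tau>0$ are *twins* if there are numbers $\varepsilon_j\to0$ and finite sets
$$X_1\subset X_2\subset\dots\subset M,\qquad X_1'\subset X_2'\subset\dots\subset M',$$
such that $X_j$ and $X_j'$ are $\varepsilon_j$-dense and $\Omega(\varepsilon_j^2)$-separated, and
$$P_\alpha(X_j)\cong P_\alpha(X_j')\qquad\text{for }2\varepsilon_j\le\alpha\le\tau/4.$$

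Let $A$ be a compact smooth manifold, possibly with boundary. A *piece* is a compact smooth manifold with corners that has a boundary face $A\times S^1$ with a collar $A\times S^1\times[0,3)$. We write $y$ for the collar coordinate.

**Theorem 5.** *Each of the following pairs has smooth embeddings that are twins.*

*(R) A piece, and its quotient by the antipodal map of $S^1$ on the face $A\times S^1$.*

*(F) Two pieces glued along $A\times S^1$ by the identity, and the same pieces glued by a reflection of $S^1$.*

*In case (F) the isomorphisms also preserve the critical values.*

*Proof.* Embed $A$ in a Euclidean space. On a piece, let $\beta$ be a smooth cutoff that equals $1$ for $y\le1$ and vanishes for $y\ge2$ and off the collar. Let $J=\lambda\cdot(1,\iota)$, where $\iota$ is any embedding of the piece and $\lambda$ is a smooth function that vanishes exactly on $\{y\le1/2\}$. For a band $\psi$, define
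$$E_\psi=(\beta\,a,\ J,\ \beta\,\psi(u,y)),$$
where $(a,u,y)$ are the collar coordinates. The map $J$ is a nonvanishing injective immersion outside $\{y\le1/2\}$. So $E_\psi$ is an embedding, apart from the identifications that $\psi$ makes at $y=0$. Near the face its image has the product form required above.

*The embeddings for (R).* For $v\in\mathbb R/2\pi\mathbb Z$ put
$$\psi_\pm(v,y)=\big(\Gamma(2v),\ b_1(v)\pm b_1(v+\pi),\ b_2(v)\pm b_2(v+\pi),\ y\,n(v)\big)\in\mathbb R^6 .$$
The ingredients are smooth and are chosen as follows.

- $\Gamma$ is a simple closed plane curve with a long straight part around $\Gamma(0)$.
- $n(v)\in\mathbb R^2$ is a unit vector with $n(v+\pi)=-n(v)$.
- Each $b_i$ is supported in an interval shorter than $\pi$. For every $v$, one of the four numbers $b_i(v)$, $b_i(v+\pi)$ is nonzero.
- The functions $n,b_1,b_2$ are constant near $0$ and near $\pi$.

On any sufficiently short $v$-interval, $\psi_+$ and $\psi_-$ differ only in the signs of coordinates. In particular they have the same arc length parameter $u$. For $\Gamma$ large enough, $\psi_-$ is a band of degree one and $\psi_+$ is a band of degree two. The images $M_-$ and $M_+$ of $E_{\psi_-}$ and $E_{\psi_+}$ are the piece and its quotient, and they are of types (i) and (ii).

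Off the core, let $\Theta=E_{\psi_-}\circ E_{\psi_+}^{-1}$. A ball of radius $O(s)$ around a point of $M_+$ in the outer zone avoids $A\times C$, because $s\ll w$. On its intersection with $M_+$, the map $\Theta$ is therefore the restriction of an ambient isometry. It maps this intersection onto the corresponding one in $M_-$, and it preserves $\sigma$.

*The samples for (R).* Use the same $Q$ on both sides, and let the sets $W$ and $R$ correspond under $\Theta$. The cores have lengths $L/2$ and $L$. We can sample both with the same number $\lfloor2L/s\rfloor$ of points.

By Lemma 4(c), the local isometries carry the trapped flow lines of one outer zone to those of the other. They induce a bijection between the critical points of these zones. It is well defined, since it sends $x$ to the center of the smallest ball enclosing $\Theta(N(x))$.

By Lemma 3, the sketches of the two seams are isomorphic. We use $\Theta$ on $W$, and on $V$ a bijection that respects the cyclic order and the point $q_0$. By Lemma 4(b), this gives an isomorphism for the middle zones.

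The critical points common to both zones are the pairs formed by an element of $P_{4w}(Q)$ and a vertex or edge midpoint of $W$. On these the two bijections agree. By Lemma 4(a), every incidence is witnessed by a sequence of flow lines in one zone. So the combined bijection preserves incidence in both directions. It also preserves the labels.

*Case (F).* Take $\psi(u,y)=(\Gamma(u),y)$, with a plane curve $\Gamma$ that is symmetric under a reflection. Let $\varrho$ be the corresponding reflection of the ambient space, so that $\varrho\,\psi(u,y)=\psi(-u,y)$. Embed the first piece using $\psi(u,y)$ and the second using $\psi(u,-y)$, with separate coordinates for their maps $J$. If $M_1$ and $M_2$ are the images, then
$$M=M_1\cup M_2,\qquad M'=M_1\cup\varrho M_2$$
are the two gluings. Both are of type (iii).

Sample $M$ with $V$ invariant under $\varrho$. To sample $M'$, apply $\varrho$ to $R\cap M_2$ and keep all other points. On the outer zone of the wall use the identity, and on the outer zone of the core use $\varrho$. On the middle zone use the map of $P_{4w}(S)$ that acts by $\varrho$ on the polygon $V$ and fixes everything else. It is an automorphism by Lemma 3, because $\varrho$ fixes $q_0$. These maps agree on the overlaps and preserve critical values. They combine as before.

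*Nesting.* Given one pair of samples, choose the next $w$ much smaller. Include the old $Q$ in the new $Q$, and the old $V\setminus\{q_0\}$ in the new $V$. All other old points are off $A\times C$ and are matched between the two sets, so they can be included in the new sets $R$. This gives nested samples with $\varepsilon_j=2w_j$. □

**Corollary 6.** *The disc and $\mathbb{RP}^2$ have smooth embeddings that are twins. So do $S^1\times S^2$ and $\mathbb{RP}^3$, and their sketches agree even in their critical values.*

*Proof.* Apply (R) to the disc, with $A$ a point. Apply (F), with $A=S^1$, to two solid tori whose meridians have class $(1,1)$. The reflection turns one meridian into $(1,-1)$, which has intersection number $\pm2$ with the other. □

## 5 Readable Invariants

Let $\sim$ be the equivalence relation on homotopy types of connected finite complexes that is generated by twins. All gluings in this section are homotopy pushouts. We write $\mathrm{Mb}$ for the Möbius band, with boundary $S^1$.

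**Lemma 7.** *Connected finite complexes with the same Euler characteristic are equivalent under $\sim$.*

*Proof.* Let $B$ be a point or a product of spheres of positive dimension. Let $\varphi:B\times S^1\to Z$ be a map to a connected finite complex.

We first realize $\varphi$ by a piece. Thicken $Z$ to a compact smooth Euclidean domain, of such high dimension that $\varphi$ is homotopic to an embedding into its boundary. The normal bundle in the boundary is stably trivial, and hence trivial once its rank $q$ exceeds $\dim B+1$. Attach $B\times S^1\times D^q\times[0,3]$ along a tubular neighborhood, and smooth the corner along the attaching region. The result is a piece with $A=B\times D^q$, and the inclusion of its face is $\varphi$ up to homotopy.

Theorem 5 therefore gives two moves:

- (R) $Z\sim Z\cup_\varphi(B\times\mathrm{Mb})$.
- (F) The class of $Z_1\cup_{B\times S^1}Z_2$ does not change if one attaching map is composed with a reflection of $S^1$.

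For a complex $Y\supset S^1$ write $Z[Y]=Z\cup_\varphi(B\times Y)$. We claim that
$$Z[D^2]\ \sim\ Z[\mathrm{Mb}\cup_{S^1}D^2]\ \sim\ Z[\mathrm{Mb}\vee S^2]\ \sim\ Z[S^1\vee S^2].\tag{4}$$
The first and last steps are (R).

For the middle step, map the torus $T=S^1\times S^1$ to the core of $\mathrm{Mb}$ by $(z_1,z_2)\mapsto z_1z_2$. Let $T_\pm$ be $T$ with a disc attached along $z\mapsto(z,z^{\pm1})$. Then $\mathrm{Mb}\cup_TT_+$ is $\mathrm{Mb}$ with a disc attached along twice the core, that is, along its boundary. In $\mathrm{Mb}\cup_TT_-$ the disc is attached along a constant loop. A reflection of the second circle exchanges $T_+$ and $T_-$. So the middle step is (F), with $B\times S^1$ in place of $B$, with $Z_1=Z[\mathrm{Mb}]$, and with $Z_2=B\times T_+$.

Now let $\varphi$ factor through a map $\bar\varphi$ on the quotient $(B\times S^1)/(B\times *)$. Then (4) says that
$$\operatorname{Cone}(\bar\varphi)\ \sim\ Z\vee\big((B\times S^2)/(B\times *)\big).$$
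We deduce that for every $j\ge1$ and every $f:S^j\to Z$,
$$Z\cup_fe^{j+1}\ \sim\ Z\vee S^{j+1}.\tag{5}$$

For $j=1$ take $B$ to be a point. Applying this case to the inclusion $S^1\to Z\vee S^1$ shows that $Z\sim Z\vee S^1\vee S^2$.

For $j\ge2$ take $B=S^{j-1}$. The two quotients are homotopy equivalent to $S^j\vee S^1$ and $S^{j+1}\vee S^2$. Use the map $\bar\varphi=f\vee\mathrm{id}$ into $Z\vee S^1$. Its cone is homotopy equivalent to $Z\cup_fe^{j+1}$, so
$$Z\cup_fe^{j+1}\sim Z\vee S^1\vee S^{j+1}\vee S^2\sim Z\vee S^{j+1}.$$

Apply (5) to the cells of a complex in order of decreasing dimension. This turns the complex into a wedge of spheres with the same Euler characteristic. By (5) we also have $Z\sim Z\vee S^j\vee S^{j+1}$, and hence
$$Z\vee S^j\sim Z\vee S^j\vee S^{j+1}\vee S^{j+2}\sim Z\vee S^{j+2}.$$
So the wedge reduces to one of circles only or of 2-spheres only. Such a wedge is determined by its Euler characteristic. □

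We can now answer the question from the introduction.

**Theorem 8.** *A homotopy invariant of compact sets of positive reach is readable if and only if it depends only on the multiset of the Euler characteristics of the connected components.*

*Proof.* We first show that this multiset is readable. Let the support have reach at least $\tau$, and let $\alpha\le\tau/4$. For any fixed $\varepsilon>0$, the sample is $\varepsilon$-dense with probability tending to one [11, Corollary 3].

Distinct components of the support are at least $2\tau$ apart. So for small $\varepsilon$, the first two facts of Section 2 show that they correspond to the components of the sketch. If $\varepsilon<\tau/17$ and $4\varepsilon\le\alpha$, the union of the $\alpha$-balls around the sample points of a component is homotopy equivalent to that component ([4], see [11, Theorem 1]). By Morse theory [1], its Euler characteristic is the sum of $(-1)^{\rm index}$ over the essential elements of the corresponding component of the sketch.

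Conversely, let $I$ be readable, and let $M,M'$ be twins with samples $X_j,X_j'$. Put $t_0=1$. Given $t_{j-1}$, choose $n_j>n_{j-1}$ so large that $n_j$ draws hit all of $|X_j|$ given points with probability at least $1-1/j$, provided each has mass at least $t_{j-1}/(2|X_j|)$. Put
$$t_j=\min\{t_{j-1}/2,\ 1/(jn_j)\},\qquad\mu=\sum_{j\ge1}(t_{j-1}-t_j)\operatorname{Unif}(X_j).$$
Define $\mu'$ in the same way from the sets $X_j'$.

The supports of these measures are $M$ and $M'$. The samples are nested, so the mass outside $X_j$ is at most $t_j$. Hence $n_j$ draws from $\mu$ produce exactly the set $X_j$ with probability at least $1-2/j$, and likewise for $\mu'$ and $X_j'$. For fixed small $\alpha$ and large $j$, these two sets give the same input to $\Phi$. Thus $I(M)=I(M')$.

Twins remain twins if we add zero coordinates, and then add the same distant components with the same samples to both. Compact sets of positive reach have the homotopy type of finite complexes. So Lemma 7, applied to one component at a time, completes the proof. □

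## 6 Well Spread Samples

Two nearby points on opposite sides of a seam can be very far apart in the Gabriel graph. Excluding this restores the homotopy type.

Call $X\subset M$ an *$(\varepsilon,N)$-sample* if it is $\varepsilon$-dense, and any two of its points at distance at most $4\varepsilon$ are joined by at most $N$ Gabriel edges, each of length at most $4\varepsilon$.

**Theorem 9.** *Let $M,M'$ be compact with reach at least $4\alpha$. Let $X$ be an $(\varepsilon,N)$-sample of $M$ and $X'$ an $(\varepsilon',N)$-sample of $M'$, where $N\ge1$ and $50N^2\max\{\varepsilon,\varepsilon'\}\le\alpha$. If $P_\alpha(X)\cong P_\alpha(X')$, then $M\simeq M'$.*

*Proof.* The isomorphism gives a bijection $\theta:X\to X'$. By Lemma 2(a), it matches the Gabriel edges of length at most $4\varepsilon$ with those of length at most $4\varepsilon'$. So $\|p-q\|\le4\varepsilon$ implies $\|\theta p-\theta q\|\le4N\varepsilon'$, and symmetrically for $\theta^{-1}$.

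Take a partition of unity $(\lambda_q)_{q\in X}$ on $M$ subordinate to the balls of radius $2\varepsilon$ around the sample points. Put
$$f(x)=\pi_{M'}\Big(\sum_q\lambda_q(x)\,\theta q\Big).$$
If $p\in X$ is within $\varepsilon$ of $x$, then $\|f(x)-\theta p\|\le8N\varepsilon'$. Define $f':M'\to M$ in the same way.

Choose $p'\in X'$ within $\varepsilon'$ of $f(x)$. The segment from $\theta p$ to $p'$ projects to a path in $M'$ of length at most $18N\varepsilon'$. So its ends are joined by $9N$ steps in $X'$, each of length at most $4\varepsilon'$. It follows that $\|\theta^{-1}p'-p\|\le36N^2\varepsilon$, and
$$\|f'f(x)-x\|\le8N\varepsilon+36N^2\varepsilon+\varepsilon<\alpha .$$
Projecting the straight line homotopy to $M$ shows that $f'f\simeq\mathrm{id}$. By symmetry $ff'\simeq\mathrm{id}$. □

By the second fact of Section 2, a $\delta$-separated $\varepsilon$-dense set is an $(\varepsilon,N)$-sample with $N=\lfloor16\varepsilon^2/\delta^2\rfloor$. So for small $\varepsilon$ the theorem applies as soon as $\delta\ge11\,\alpha^{-1/4}\varepsilon^{5/4}$.

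Call $\mu$ *regular* if there is $\xi>0$ such that $\mu(B(x,r))$ is comparable to $r^\xi$, uniformly for $x\in\operatorname{supp}(\mu)$ and $r\le1$.

**Corollary 10.** *If only regular measures are admitted, then the homotopy type is readable.*

*Proof.* Let $\varepsilon$ be a large constant times $(\log n/n)^{1/\xi}$. By Chernoff's bound and a union bound, with probability tending to one the sample is $\varepsilon$-dense and has $O(\log n)$ points in every ball of radius $4\varepsilon$.

Join two sample points at distance at most $4\varepsilon$ by a simple Gabriel path whose squared lengths sum to at most $16\varepsilon^2$. By Lemma 1 the path stays in a ball of radius $O(\varepsilon\log n)$. Hence it has $O(\log^{d+1}n)$ edges.

Put $N=\lceil\log^{d+2}n\rceil$. Let $\Phi$ return the homotopy type of any compact set of reach at least $4\alpha$ that has an $(\varepsilon',N)$-sample with $50N^2\varepsilon'\le\alpha$ and with the given sketch. With probability tending to one the support is such a set, and then the answer is correct by Theorem 9. □

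Even for regular measures, the sketch cannot simply be treated as a face poset.

**Proposition 11.** *Let $X$ consist of $n$ independent uniform points in a planar disc, and fix $\alpha>0$. With probability tending to one, the order complex of $P_\alpha(X)$ has Euler characteristic $\Omega(n)$.*

*Proof.* With probability tending to one, $X$ is in general position and all critical values are at most $\alpha$. The Gabriel graph is connected and plane, and its bounded faces $f$ are the stable manifolds of the maxima [10]. The order complex is this graph with a cone over each boundary graph $\partial f$. By Euler's formula its Euler characteristic is
$$1+\sum_f\big(\beta_1(\partial f)-1\big),$$
where $\beta_1$ is the first Betti number. Every summand is nonnegative.

Apply Lemma 3 to a band in the plane. It gives a finite set $S$ with a face whose boundary $G$ has $\beta_1(G)=2$. This face survives small perturbations. Indeed, the edges of $G$ remain Gabriel. Every other pair at distance at most $8w$ has a third point strictly inside its diametral disc, by the list of critical points. Longer Gabriel edges cannot lie in the face, on which $d_S\le2w$.

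Place $\Omega(n)$ disjoint discs of measure $1/n$ in the support. With probability bounded below, the sample in a given disc is exactly a perturbed scaled copy of $S$, well inside that disc. Moving one sample point changes the number of such discs by at most two. By the bounded differences inequality this number is $\Omega(n)$ with probability tending to one, and each such disc contributes to the sum. □

## 7 Conclusions

Under the hypotheses of [11], the Hasse diagram of the flow complex retains the Euler characteristics of the components of the support, and no other homotopy invariant. For regular measures it retains the whole homotopy type.

The measures used for Theorem 8 are purely atomic, their samples need not be in general position, and we have not tried to minimize the ambient dimension. Two questions remain open. The first is where between $5/4$ and $2$ the critical separation exponent lies. The second is which invariants become readable when the critical values are stored as well. By Corollary 6, the fundamental group and the first Betti number do not.
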